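\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cons}{\mathrm{Consistency}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\gain}{\mathrm{gain}}
\DeclareMathOperator{\tr}{tr}

\title{On the Optimal Consistency of Average Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consistency of an item embedding is the expected share of a random $k$-item collection that reappears among the $k$ nearest neighbors of its average. Bendada et al.\ computed this score for i.i.d.\ embeddings and suggested steering learned embeddings toward that model. We determine how large the score can be. For $N$ items in dimension $d$, with $k\ll N\le k^2$, its supremum over \emph{all} embeddings is
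\[
\min\Big\{1,\ \frac{d}{2k\ln(N/k)}\Big\}+o(1).
\]
Thus no training method reaches near-perfect consistency in asymptotically fewer dimensions than random vectors. Below the critical dimension, i.i.d.\ Gaussian embeddings have vanishing consistency, and the optimum is attained by giving up part of the catalog. For larger catalogs of polynomial size, we determine the optimum up to a constant factor. The upper bound rests on the nonnegative skewness of Gram matrices, and it fails by a logarithmic factor if queries and items use separate embeddings.
\end{abstract}

\section{Introduction}

Recommender systems commonly describe a playlist, a session or a user by the mean of the corresponding item vectors. Bendada, Salha-Galvan, Hennequin, Bouab\c{c}a and Cazenave~\cite{bendada} proposed a test for such a summary: draw $k$ items at random, average them, and count how many are among the $k$ items most similar to the average. They gave an approximate formula for the resulting \emph{consistency} score when all coordinates are i.i.d., and measured much lower values on music embeddings. They concluded by suggesting that learned embeddings be brought closer to the i.i.d.\ model.

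Whether this is the right target depends on a question that their analysis leaves open: how consistent can an embedding be? Learned vectors may be sparse, clustered, anisotropic, or of very different lengths. Their similarity scores need not be close to normal, and a suitable design might exploit this to beat random vectors.

We answer this question asymptotically when the catalog size is at most quadratic in the collection size. Our contributions are the following.
\begin{itemize}
\item We prove an upper bound on the consistency of every embedding, with no assumption on its distribution, norms or coherence. This is the main result.
\item We match it for $k\ll N\le k^2$, leading constant included. An average in $\R^d$ can bring back about $d/(2\ln(N/k))$ of its items, and no more.
\item We deduce that the i.i.d.\ Gaussian model is an optimal target above $d=2k\ln(N/k)$ and a poor one below.
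\item We show that the logarithm is the price of using the same vectors for averaging and for scoring. With two embedding tables, $O(k)$ dimensions suffice for any fixed consistency below one.
\end{itemize}

Section~\ref{s2} states the problem and reviews earlier work. Section~\ref{s3} presents the results, Section~\ref{s4} discusses their consequences and limits, and Section~\ref{s5} concludes. All proofs are in the appendix.

\section{Problem Formulation and Evaluation}\label{s2}

\subsection{Preliminaries}

\subsubsection{Mathematical Notation}
Items are indexed by $[N]=\{1,\dots,N\}$. An \emph{embedding} $\X$ consists of vectors $x_1,\dots,x_N\in\R^d$ and offsets $b_1,\dots,b_N\in\R$. A collection $U\subseteq[N]$ of size $k$ has average $\mu_U=\frac1k\sum_{j\in U}x_j$, and gives item $i$ the score
\[
Z_i(U)=b_i+k\langle x_i,\mu_U\rangle=b_i+\sum_{j\in U}\langle x_i,x_j\rangle .
\]
The set $\Top(U)$ contains the $k$ items of highest score, with ties broken uniformly at random.

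\subsubsection{From Mathematics to Recommender Systems}
Zero offsets give the inner product ranking of~\cite{bendada}. The choice $b_i=-k\|x_i\|^2/2$ ranks items by Euclidean distance to $\mu_U$, and other offsets can model popularity. Our upper bound allows all offsets, and our constructions need none.

\subsection{Problem Formulation}

\subsubsection{How Much Can an Average Remember?}
Centering, whitening, regularizing and retraining all replace one embedding by another. To bound what any of them can achieve, we fix only $N$, $k$ and $d$, and ask which fraction of a random collection the best embedding retrieves.

\subsubsection{Related Work}
Ranking by correlation with a sum is well understood for \emph{random} vectors, in sparse recovery~\cite{fletcher,reeves}, in hyperdimensional computing~\cite{thomas,clarkson}, and in work on neural superposition~\cite{li}. Ivanitskiy et al.~\cite{ivanitskiy} prove that nearly tight, incoherent dictionaries recover random supports of size up to order $d/\log N$. None of these results limits what other embeddings can do.

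Lower bounds on the dimension of arbitrary embeddings are known when \emph{every} small set must be recovered~\cite{weller,wang,bangachev,garg}. They do not apply to the partial recovery of a typical set, which needs far fewer dimensions than the roughly $k^2$ required for worst-case linear readout~\cite{garg}.

The closest work is that of Guo, Liu and Gore~\cite{guo}. In the autoencoder model of Elhage et al.~\cite{elhage}, they observe that narrow models represent only some features, with a transition at width of order $k\log(N/k)$. They explain this through a Gaussian approximation, within a family of embeddings made of random-like vectors and zero vectors. Our construction is of that form. What we add is a proof that, for consistency, nothing else does better. A law of similar shape holds for overloaded linear associative memories~\cite{lee}, where the embeddings are Gaussian and a memory matrix is optimized.

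\subsection{Problem Evaluation}
With $U$ uniform among the $k$-subsets of $[N]$, the score of~\cite{bendada} and its optimal value are
\[
\Cons_k(\X)=\E\,\frac{|\Top(U)\cap U|}{k},\qquad \Opt(N,k,d)=\sup_{\X}\Cons_k(\X).
\]

\section{A Theoretical Analysis of $\Opt(N,k,d)$}\label{s3}

\subsection{Setting and Assumptions}
We assume nothing about the embedding. We study the regime in which $k$ and $N/k$ are both large. The letter $C$ denotes a sufficiently large absolute constant.

\subsection{Main Results and Interpretations}

\begin{theorem}\label{main}
Let $L=\ln\min\{k,N/k\}\ge C$. Every embedding $\X$ of $N$ items in $\R^d$ satisfies
\[
\Cons_k(\X)\le\big(1+CL^{-1/5}\big)\frac{d}{2kL}+e^{-L^{1/6}} .
\]
\end{theorem}

The constant $2$ comes from a Gaussian tail, although the scores may be far from Gaussian. To see why, consider unit vectors. An item of $U$ gains $1$ from its own vector, and every item receives interference from the others. The Welch bound~\cite{welch} shows that this interference typically has mean square at least about $k/d$. This alone does not force false recommendations, because the interference could be mostly negative. But the cubes of the entries of a Gram matrix have a nonnegative sum, and $e^v\ge1+v+v^2/2+v^3/6$. So, on average, the interference has exponential moments at least those of a Gaussian. This suggests that about $Ne^{-d/2k}$ outsiders reach the score of a member, which overflows the list once $d<2k\ln(N/k)$.

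Appendix~\ref{appA} turns this heuristic into a proof. It has to handle vectors on arbitrarily many scales and a cutoff that depends on $U$. It also has to show that false recommendations occur for most collections, and not only in expectation.

\begin{proposition}\label{lower}
Let $L=\ln(N/k)\ge C$ and $\alpha_0=\min\{1,d/(2kL)\}$, and suppose $\alpha_0k\ge L$. Give independent uniform vectors of $\{-1,1\}^d$ to
\[
n=\min\Big\{N,\Big\lfloor(1-4L^{-1/5})\frac{dN}{2kL}\Big\rfloor\Big\}
\]
items, and the zero vector to the others. The expected consistency is at least $(1-CL^{-1/5})\alpha_0$.
\end{proposition}

When $N\le k^2$, the two definitions of $L$ agree, and $\alpha_0k\ge L$ whenever $\alpha_0\ge e^{-L^{1/6}}$. The two bounds therefore match.

\begin{corollary}\label{law}
If $N\le k^2$ and $L=\ln(N/k)\ge C$, then, uniformly in $d$,
\[
\Opt(N,k,d)=\big(1+O(L^{-1/5})\big)\min\Big\{1,\frac{d}{2k\ln(N/k)}\Big\}+O\big(e^{-L^{1/6}}\big).
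\]
\end{corollary}

The optimum thus decreases linearly as the dimension drops below its critical value. Gaussian embeddings behave differently. The next statement is a standard computation in the spirit of~\cite{fletcher,reeves}, included for comparison.

\begin{proposition}\label{gauss}
Fix $\varepsilon\in(0,1)$ and let $N/k\to\infty$. With i.i.d.\ standard normal coordinates and zero offsets, the expected consistency tends to $1$ if $d\ge(2+\varepsilon)k\ln(N/k)$, and to $0$ if $d\le(2-\varepsilon)k\ln(N/k)$.
\end{proposition}

Finally, Theorem~\ref{main} cannot follow from the rank of the score matrix alone.

\begin{proposition}\label{untied}
For all $N\ge k$ and $d\ge3$, there are vectors $x_i,y_i\in\R^d$ such that ranking the items by $\langle y_i,\mu_U\rangle$ has consistency at least $1-(k-1)/\lfloor d/3\rfloor$.
\end{proposition}

For example, take $d=30k$ and let $k$ and $N/k$ grow. Two embedding tables achieve consistency $0.9$, while the consistency of every single table tends to $0$.

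\section{From Theory to Practice}\label{s4}

\subsection{Consequences for Embedding Design}
In the range of Corollary~\ref{law}, a fixed consistency $\alpha\in(0,1)$ requires $(2+o(1))\,\alpha k\ln(N/k)$ dimensions. If $d$ exceeds the critical value, the i.i.d.\ target proposed in~\cite{bendada} is optimal. If $d$ is half the critical value, Gaussian embeddings score about $0$, while the optimum is about $1/2$. In that regime, unequal norms can help. To pass the bound of Theorem~\ref{main}, one must change the scoring rule, for instance as in Proposition~\ref{untied}.

\subsection{Scope and Limitations}
The exact law concerns long collections, such as a thousand tracks from a catalog of a million. The experiments of~\cite{bendada} have $N>k^2$ and lie outside this range. For $N=k^A$ with $A>2$ fixed, our bounds differ by a factor $A-1$:
\[
\min\Big\{1,\frac{d}{2(A-1)k\ln k}\Big\}-o(1)\le\Opt(N,k,d)\le\frac{d}{2k\ln k}+o(1).
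\]
We have not closed this gap.

Some restriction on $N$ is necessary. Spread the items evenly over $\lfloor d/2\rfloor$ orthogonal planes, as distinct unit vectors. A collection with no two items in the same plane is retrieved exactly. So the consistency is at least $1-\binom k2/\lfloor d/2\rfloor$ for every $N$, and the formula of Corollary~\ref{law} fails when $\ln N\gg k$.

Our error terms decay slowly, so the results are not numerical guarantees at current sizes. The constructions also ignore semantic similarity, and that of Proposition~\ref{untied} needs high numerical precision.

\section{Conclusion}\label{s5}
For $k\ll N\le k^2$, the best consistency of average embeddings is asymptotically $\min\{1,d/(2k\ln(N/k))\}$. Random vectors on a suitable part of the catalog attain this value, and no learned geometry exceeds it. It remains open whether the same formula holds whenever $N/k\to\infty$ and $\ln N=o(k)$.

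\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{main}}\label{appA}

We first replace the top-$k$ rule by fixed thresholds. We then call an item \emph{imitable} if a cheap change in the distribution of the collection raises its score as much as its own presence would. A skewness inequality shows that at most about $Nd/(2kL)$ items are not imitable. A second moment argument shows that retrieving many imitable items produces too many false recommendations.

\subsection{Preliminaries}

Random tie-breaking amounts to a random priority order. Fix an order that does at least as well as the average, and implement it by a small change of the offsets. There are then no ties.

Restricting to a uniformly random subcatalog cannot decrease the expected consistency, since it only removes competitors. Keep $\lfloor ke^{L-6\sqrt L}\rfloor$ items, and redefine $N$ and $L=\ln(N/k)$ accordingly. This changes $L$ by a factor $1-O(L^{-1/2})$. Write $\alpha=\Cons_k(\X)$ and set
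\[
T=L^{1/5},\qquad \gamma=1/T,\qquad \sigma=e^{\sqrt L},\qquad \zeta=e^{-L/3},\qquad p=(1-\zeta)k/N .
\]
It now suffices to prove $\alpha\le(1+O(\gamma))\,d/(2kL)$ under the assumptions
\begin{equation}\label{regime}
k\ge\sigma^6e^L,\qquad \alpha\ge e^{-2L^{1/6}} .
\end{equation}

All implied constants are absolute, and $L$ is large. We write $a\preceq b$ for $a\le e^{O(L^{1/6})}b$. A quantity is \emph{negligible} if it is at most $e^{-\Omega(T)}$. For example, $e^{O(T)}/\sigma$ is negligible. We write $[t]_u$ for $t$ clipped to $[-u,u]$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Finally, $W$ is a uniform $(k-1)$-subset of $[N]$, and $W+i=W\cup\{i\}$.

We use Esseen's form of the Kolmogorov--Rogozin inequality~\cite{esseen}. If $X_t$ are independent and $X_t'$ are independent copies of them, then $\sum_tX_t$ lies in any given interval of length $1$ with probability $O\big((\sum_t\E\min\{1,(X_t-X_t')^2\})^{-1/2}\big)$.

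\begin{lemma}\label{anti}
Let $y\in\R^N$. If $\sum_{j\in W}y_j$ lies in some interval of length $1$ with probability $\delta>0$, then $p\sum_j\min\{1,(y_j-c)^2\}=O(\delta^{-2})$ for some $c\in\R$.
\end{lemma}

\begin{proof}
Generate $W$ by drawing $k-1$ disjoint random pairs $(j_t,j_t')$ and keeping a uniform element of each. Let $\Sigma=\sum_t\min\{1,(y_{j_t}-y_{j_t'})^2\}$. Two disjoint random pairs have density at most $1+O(1/N)$ with respect to two independent ones. Hence $\mathrm{Var}\,\Sigma\le\E\Sigma+O((\E\Sigma)^2/N)=O(\E\Sigma)$. Apply Esseen's inequality given the pairs, and Chebyshev's inequality to the event $\Sigma<\E\Sigma/2$. This gives $\E\Sigma=O(\delta^{-2})$. Take $c=y_{j'}$ for the best index $j'$.
\end{proof}

\subsection{From Rankings to Fixed Thresholds}

\begin{lemma}\label{normal}
There are a set $I\subseteq[N]$, a symmetric $N\times N$ matrix $H$ with $s_i=H_{ii}>0$ for $i\in I$, and reals $\beta_i$ with the following properties. For $i\in I$ and $j\in[N]$, put
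\[
B_{ij}=H_{ij}/s_i,\qquad \bar B_{ij}=[B_{ij}]_1,\qquad Y_i=\beta_i+\sum_{j\in W}B_{ij}.
\]
\begin{enumerate}
\item[(a)] For some $1\le M\preceq1$, we have $p\sum_{j\in[N]}\bar B_{ij}^2\le M$ for each $i\in I$, and $p\sum_{i\in I}\bar B_{ij}^2\le M$ for each $j\in I$.
\item[(b)] The matrix $(H_{ij}/\sqrt{s_is_j})_{i,j\in I}$ is the sum of a positive semidefinite matrix of rank at most $d$ and a matrix of rank at most $2$ whose entries are $\preceq k^{-1/2}$ in absolute value.
\item[(c)] With probability $\succeq1$, both
\[
\#\{i\in I:Y_i>0\}\le2k\quad\text{and}\quad\#\{i\in I:Y_i\ge-1-11\gamma\}\ge(1-O(\gamma))\alpha N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: choosing an anchor.}
Let $h=\lceil\gamma\alpha N\rceil$ and $\eta=h/N\succeq1$. Consider the items that would be retrieved if they were added to $W$:
\[
\G=\{i\notin W:i\in\Top(W+i)\}.
\]
We have $\E|\G|=\alpha(N-k+1)\ge\alpha N-h$. So $|\G|\ge\alpha N-2h$ with probability at least $\eta$.

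Say that a pair $\{i,l\}$ disjoint from $W$ \emph{crosses} if $i$ outscores $l$ at $W+i$ and $l$ outscores $i$ at $W+l$. At most $kN$ pairs in $\G$ fail to cross. Call a pair \emph{tight} if it crosses with probability at least $\eta^3/100$. By Markov's inequality, more than $h^2/100$ non-tight pairs cross with probability at most $\eta/2$. Call a pair in $\G$ \emph{bad} unless it crosses and is tight. With probability at least $\eta/2$, we thus have $|\G|\ge\alpha N-2h$ and at most $kN+h^2/100\le h^2/16$ bad pairs.

For such a $W$, take a closed ball of minimal radius $r$ containing the vectors of at least $h$ items of $\G$. At least $h/2$ of these items belong to at most $h/4$ bad pairs. Call them \emph{anchors}. Some fixed item $i_0$ is then an anchor on an event $\mathcal A$ of probability at least $\eta^2/4$.

Since all collections have size $k$, a translation of the vectors can be absorbed in the offsets without changing any ranking. So assume $x_{i_0}=0$ and $b_{i_0}=0$. Put $G_{ij}=\langle x_i,x_j\rangle$ and $z_i=b_i+\sum_{j\in W}G_{ij}$, so that $Z_i(W+j)=z_i+G_{ij}$. If $\{i,i_0\}$ crosses, then
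\begin{equation}\label{cross}
-\|x_i\|^2<z_i<0 .
\end{equation}
Let $I_0$ be the deterministic set of items that form a tight pair with $i_0$. Lemma~\ref{anti} gives numbers $c_i$ with
\begin{equation}\label{tight}
p\sum_{j\in[N]}\min\big\{1,(G_{ij}-c_i)^2/\|x_i\|^4\big\}\preceq1\qquad(i\in I_0).
\end{equation}

\emph{Step 2: centering.}
Let $J$ consist of the $\lceil h/2\rceil$ items of $I_0$ with the shortest vectors. Let $\rho$ be their largest norm, $o$ their mean, and $\nu=\|o\|^2$. On $\mathcal A$, the ball contains at least $3h/4-1$ items of $I_0$, so $\|o\|\le\rho\le2r$.

For $i\in I_0$, put $t_i=\max\{\|x_i\|,\rho\}^2$. By \eqref{tight}, the mean over $j\in J$ of $\min\{1,(G_{ij}-c_i)^2/t_i^2\}$ is $\preceq1/k$. Since $|G_{ij}|\le t_i$ for $j\in J$, we obtain in turn
\begin{equation}\label{center}
|c_i|\le2t_i,\qquad |\langle x_i,o\rangle-c_i|\preceq t_i/\sqrt k .
\end{equation}
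In particular, the mean $\bar c$ of $(c_a)_{a\in J}$ satisfies $|\bar c-\nu|\preceq\rho^2/\sqrt k$. For $a\in J$ and $i\in I_0\setminus J$, we have $|G_{ai}-c_a|\le3\rho\|x_i\|$ and $\|x_a\|^2\le\rho\|x_i\|$. So \eqref{tight} for the rows $a\in J$, together with Jensen's inequality, gives
\[
p\sum_{i\in I_0\setminus J}\frac{(\langle x_i,o\rangle-\bar c)^2}{\rho^2\|x_i\|^2}\preceq1 .
\]
Discard from $I_0$ the set $J$ and the $h$ items with the largest terms in this sum. For the remaining items, $e_i=\langle x_i,o\rangle-\nu$ satisfies $|e_i|\preceq\rho\|x_i\|/\sqrt k$. Discard also the items with $\|x_i-o\|<\|x_i\|/3$. On $\mathcal A$ these satisfy $\|x_i-o\|<r$, so fewer than $h$ of them lie in $\G$, by minimality of $r$.

Set $H_{ij}=G_{ij}-\nu$. For the remaining items,
\[
H_{ij}=\langle x_i-o,x_j-o\rangle+e_i+e_j,\qquad \|x_i\|^2/10\le s_i\le\|x_i\|^2 .
\]
These items have norm at least $\rho$, so (b) follows. By \eqref{center}, $|c_i-\nu|\preceq s_i/\sqrt k$, so \eqref{tight} gives the row bound in (a). Discarding the $h$ items with the largest column sums gives the column bound. Call the resulting deterministic set $I_1$. Properties (a) and (b) pass to its subsets.

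\emph{Step 3: fixing the threshold.}
On $\mathcal A$, let $\G'$ be the set of items of $\G\cap I_1$ that cross with $i_0$. Then $|\G'|\ge\alpha N-O(h)$. Let $j\in\G'$ minimize $z_j+\|x_j\|^2$, and call the minimum $\tau$. By \eqref{cross} and minimality,
\[
0<\tau<\|x_i\|^2\quad\text{and}\quad z_i+\nu\ge\tau-s_i\qquad(i\in\G').
\]
As $j\in\G$, fewer than $k$ items have $z_i+\nu+H_{ij}>\tau$. By the column bound and \eqref{regime}, at most $MT^2/p\le k$ items of $I_1$ have $|H_{ij}|>\gamma s_i$. Hence at most $2k$ items of $I_1$ have $z_i+\nu>\tau+\gamma s_i$.

Sort the values $\|x_i\|^2$ for $i\in I_1$, and mark every $h$-th value and the last one. Let $u$ be the smallest marked value that is at least $\tau$. Fewer than $h$ items of $\G'$ have $\|x_i\|^2<u$. Round $\tau$ up to a multiple $\tau'$ of $\gamma u$. The pair $(u,\tau')$ takes $O(T/\eta)$ values, so it is constant on a part of $\mathcal A$ of probability $\succeq1$. With these constants, define
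\[
I=\{i\in I_1:\|x_i\|^2\ge u\},\qquad Y_i=(z_i+\nu-\tau')/s_i-\gamma .
\]
Since $|W|$ is fixed, $Y_i$ has the required form. On the chosen event, $0\le\tau'-\tau\le10\gamma s_i$ for $i\in I$. This proves (c).
\end{proof}

\subsection{The Skewness Inequality}

Restrict $\bar B$ to $I\times I$ and write it as $A+R$, where $pR$ is the part of the singular value decomposition of $p\bar B$ with singular values above $\sigma$. All rows and columns of $A$ and $R$ have squared norm at most $M/p$, and
\begin{equation}\label{split}
\|pA\|\le\sigma,\qquad AR^\top=0,\qquad \|pR\|_*\le kM/\sigma,\qquad |R_{ij}|\le M/\sigma .
\end{equation}
The third bound follows from $\|p\bar B\|_F^2\le kM$. For the last, write $R=\bar B\Pi$ with $\Pi$ the projection on the corresponding right singular vectors. Column $j$ of $\Pi$ has norm at most $\|p\bar B_{\cdot j}\|/\sigma\le\sqrt{pM}/\sigma$, and Cauchy--Schwarz applies. In particular,
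\begin{equation}\label{large}
|A_{ij}|\le2\quad\text{always},\qquad |A_{ij}|\ge1/2\quad\text{if }|B_{ij}|>1 .
\end{equation}

Let $\phi(v)=e^v-1-v$. The next lemma is the only place where the dimension is used. It combines the Welch argument with the Schur product theorem. Unequal scales are removed by the Schur multiplier familiar from the matrix arithmetic--geometric mean inequality; see~\cite{bhatia}.

\begin{lemma}\label{skew}
Let $J\subseteq I$, let $a_i\in[2T,L^2]$ for $i\in J$, and let $\lambda\in[1,2]$. Then, for a negligible $\epsilon$,
\[
p^2\sum_{i,j\in J}\phi\big([a_iA_{ij}]_T\big)\ge\lambda p\sum_{i\in J}a_i-\frac{\lambda^2d}{2}-\epsilon k .
\]
\end{lemma}

\begin{proof}
Put $\theta_i=\sqrt{a_i/s_i}$ and
\[
\omega_{ij}=\frac{2\theta_i\theta_j}{\theta_i^2+\theta_j^2}=\int_0^\infty2\theta_i\theta_je^{-(\theta_i^2+\theta_j^2)t}\,dt\in(0,1].
\]
The matrix $\omega$ is positive semidefinite with unit diagonal. Entrywise multiplication by it therefore does not increase the nuclear norm. On $J\times J$, define
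\[
K_{ij}=\omega_{ij}\,\frac{a_i(B_{ij}-R_{ij})+a_j(B_{ji}-R_{ji})}{2}
=\theta_i\theta_jH_{ij}-\omega_{ij}\,\frac{a_iR_{ij}+a_jR_{ji}}{2}.
\]
By Lemma~\ref{normal}(b) and \eqref{split}, $K=\Gamma+E$, where $\Gamma$ is positive semidefinite of rank at most $d$ and
\[
|E_{ij}|\preceq1/\sigma,\qquad \|pE\|_*\preceq k/\sigma,\qquad \|pE\|_F^2\preceq k,\qquad |\Gamma_{ii}-a_i|\preceq1/\sigma .
\]
In particular, $|K_{ij}|\le2L^2$. Also $B_{ij}B_{ji}=H_{ij}^2/(s_is_j)\le2$, and hence $B_{ij}B_{ji}\le2(\bar B_{ij}^2+\bar B_{ji}^2)$. This gives $\|pK\|_F^2+\|p\Gamma\|_F^2\preceq k$.

We claim that, for all $i,j\in J$,
\begin{equation}\label{pair}
\phi\big([a_iA_{ij}]_T\big)+\phi\big([a_jA_{ji}]_T\big)\ge K_{ij}^2+K_{ij}^3/3 .
\end{equation}
There are three cases.
\begin{itemize}
\item Both arguments lie in $(-T,T)$. By \eqref{large}, neither $B_{ij}$ nor $B_{ji}$ was clipped, so $K_{ij}$ is $\omega_{ij}$ times the mean of the arguments. As $\phi$ is convex, nonnegative and zero at $0$, the left side is at least $2\phi(K_{ij})$. Now use $\phi(v)\ge v^2/2+v^3/6$.
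\item One argument equals $T$. Then $\phi(T)$ exceeds the right side, which is $O(L^6)$.
\item One argument equals $-T$. Since $T/L^2>M/\sigma$, we have $H_{ij}<0$, and so $K_{ij}\le1$. The right side is then at most $4/3\le\phi(-T)$.
\end{itemize}

Sum \eqref{pair} over $i,j$. The Schur product theorem gives $\sum\Gamma_{ij}^3\ge0$, while $p^2\sum|K_{ij}^3-\Gamma_{ij}^3|\preceq k/\sigma$. So the left side of the lemma is at least $\frac12\|pK\|_F^2$, up to a negligible multiple of $k$. Finally, if $\Pi'$ is the orthogonal projection on the range of $\Gamma$, then
\[
\tfrac12\|pK\|_F^2\ge\lambda\tr(pK\Pi')-\tfrac12\lambda^2d\ge\lambda p\tr\Gamma-\lambda\|pE\|_*-\tfrac12\lambda^2d .\qedhere
\]
\end{proof}

\subsection{Counting the Items That Cannot Be Imitated}

Under $\P$, let $\xi_1,\dots,\xi_N$ be independent Bernoulli$(p)$ variables, and put $\psi(t)=\ln(1-p+pe^t)$. For $v\in\R^N$, let $\Q_v$ have density
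\[
\Lambda_v=\exp\sum_j\big(v_j\xi_j-\psi(v_j)\big)
\]
with respect to $\P$. Under $\Q_v$, the $\xi_j$ are independent Bernoulli$(\psi'(v_j))$. Define
\[
\gain(v)=\sum_jv_j\big(\psi'(v_j)-p\big),\qquad \cost(v)=\sum_j\big(v_j\psi'(v_j)-\psi(v_j)\big).
\]
For $|t|\le2T$ we have $\psi''(t)=(1+O(pe^{2T}))pe^t$. So, for $v\in[-T,T]^N$,
\begin{equation}\label{gc}
\gain(v)-\cost(v)=\sum_j\big(\psi(v_j)-pv_j\big)\ge(1-\gamma)p\sum_j\phi(v_j)\ge0 .
\end{equation}
Coordinate $j$ costs $\int_0^{v_j}t\psi''(t)\,dt=\Omega\big(pv_j^2\max\{1,e^{v_j}\}/T^2\big)$. Hence
\begin{equation}\label{var}
p\sum_jv_j^2\max\{1,e^{v_j}\}=O\big(T^2\cost(v)\big).
\end{equation}

For $i\in I$, let $\mathcal L_i=\{j\in I:|B_{ij}|>1\}$. A pair $(a,S)$ with $0<a\le L^2$ and $S\subseteq I$ is \emph{admissible} for $i$ if
\begin{itemize}
\item $S\subseteq\mathcal L_i$ or $S\supseteq I\setminus\mathcal L_i$, and
\item $a\ge2T$ whenever $S$ meets $\mathcal L_i$.
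\end{itemize}
Its \emph{tilt} is the vector with $v_j=[aA_{ij}]_T$ on $S$ and $v_j=0$ elsewhere. Item $i$ is \emph{imitable} if some admissible pair has
\begin{equation}\label{imit}
\cost(v)\le(1-2\gamma)L,\qquad \gain(v)\ge(1+20\gamma)a+2\gamma L .
\end{equation}

\begin{lemma}\label{count}
The set $J$ of items of $I$ that are not imitable satisfies $|J|/N\le(1+O(\gamma))\,d/(2kL)+\epsilon$, with $\epsilon$ negligible.
\end{lemma}

\begin{proof}
Let $i\in J$. Gain is at least cost, so no admissible pair with $a\le2T$ has cost in $[L/4,L/3]$. Raising $a$ continuously from $0$ shows that $(2T,I\setminus\mathcal L_i)$ costs less than $L/4$. So does $(2T,\mathcal L_i)$, because adding one element to $S$ adds less than $1$ to the cost. Thus $(2T,I)$ costs less than $L/2$.

Choose $a_i\in[2T,L^2]$ so that $(a_i,I)$ costs exactly $(1-2\gamma)L$. If the cost stays below this value, take $a_i=L^2$, so that $\gamma a_i\ge L$. In both cases the gain condition in \eqref{imit} fails, and \eqref{gc} gives
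\[
(1-\gamma)p\sum_{j\in I}\phi\big([a_iA_{ij}]_T\big)\le(1+21\gamma)a_i-(1-4\gamma)L .
\]
Multiply by $p$, sum over $i\in J$, and apply Lemma~\ref{skew} with $\lambda=(1+21\gamma)/(1-\gamma)$. The terms in $\sum a_i$ cancel, leaving $(1-4\gamma)Lp|J|\le\lambda^2d/2+\epsilon k$.
\end{proof}

\subsection{Imitable Items Produce False Recommendations}

\begin{lemma}\label{flood}
Except with negligible probability, and for a negligible $\epsilon$,
\[
\#\{i\text{ imitable}:Y_i\ge-1-11\gamma\}\le e^{(1-\gamma)L}\,\#\{i\in I:Y_i>0\}+\epsilon N .
\]
\end{lemma}

\begin{proof}
In this proof, $i$ and $l$ range over imitable items. For each $i$, fix an admissible pair $(a_i,S_i)$ satisfying \eqref{imit}, with tilt $v_i$. Write $\Q_i=\Q_{v_i}$, $\Lambda_i=\Lambda_{v_i}$ and $\Q_{il}=\Q_{v_i+v_l}$. Set $A_{ij}=R_{ij}=0$ for $j\notin I$.

Let $\Delta_{ij}=\psi'(v_{ij})-p$. Put $\tilde a_i=(1-p)a_i$ if $S_i\supseteq I\setminus\mathcal L_i$, and $\tilde a_i=0$ otherwise. Then
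\begin{equation}\label{taylor}
|\Delta_{ij}-p\tilde a_iA_{ij}|\le pe^{O(T)}A_{ij}^2 .
\end{equation}
This is immediate when $|A_{ij}|\ge T/L^2$. Otherwise $j\notin\mathcal L_i$, no clipping occurs, and Taylor's formula applies. The right side of \eqref{taylor} has row and column sums at most $e^{O(T)}$, which also bounds the operator norm of the error. With \eqref{split} and \eqref{large}, we get
\begin{equation}\label{delta}
|\Delta_{ij}|\le pe^{O(T)}|A_{ij}|,\qquad \|\Delta\|\le e^{O(T)}\sigma,\qquad \|\Delta\|_F^2\le e^{O(T)}k .
\end{equation}

\emph{Step 1: coupling $W$ with $\xi$.}
Let $V=\{j:\xi_j=1\}$. Obtain $W$ from $V$ by adding or removing uniformly random items until its size is $k-1$. Under $\P$, the set $W$ is uniform. We use the same rule under $\Q_i$. Let $m_i=\frac1N\sum_{j\in[N]}\bar B_{ij}$, so that $|m_i|\preceq k^{-1/2}$. We claim that, under both $\P$ and $\Q_i$, except with negligible probability,
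\begin{equation}\label{couple}
\Big|Y_i-\beta_i-(k-1)m_i-\sum_j\xi_j(B_{ij}-m_i)\Big|\le\gamma .
\end{equation}

Indeed, $\E|V|$ is within $e^{O(T)}\sqrt k$ of $(1-\zeta)k$. By Chebyshev's inequality we may assume $(1-2\zeta)k\le|V|\le k-1$. Given $V$, each other item is then added with the same probability $\pi\le4\zeta p$. An item with $|B_{ij}|>1$ is added with probability at most $4\zeta M$. The sum of $\bar B_{ij}-m_i$ over the added items has conditional variance at most $4\zeta M$, and conditional mean $-\pi\sum_{j\in V}(\bar B_{ij}-m_i)$. By \eqref{delta}, this last sum over $V$ has second moment at most $e^{O(T)}$. The claim follows from Chebyshev's inequality.

\emph{Step 2: the tilt imitates the item.}
Put $D_{ij}=R_{ij}-m_i$ for $j\in S_i$, and $D_{ij}=B_{ij}-m_i$ otherwise. Then
\[
B_{ij}-m_i=D_{ij}+v_{ij}/a_i+\chi_{ij},
\]
where $\chi_{ij}=(B_{ij}-\bar B_{ij})+(A_{ij}-v_{ij}/a_i)$ on $S_i$, and $\chi_{ij}=0$ elsewhere. By admissibility and \eqref{large}, a nonzero $\chi_{ij}$ requires $|v_{ij}|=T$ and has the sign of $v_{ij}$.

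By \eqref{var}, the $\P$-probability of selecting some $j$ with $v_{ij}=T$ is $O(Le^{-T})$. So is the $\Q_i$-probability of selecting some $j$ with $v_{ij}=-T$. By \eqref{var} and Bernstein's inequality, under either measure, $\sum_j\xi_jv_{ij}$ is within $\gamma L$ of its mean except with probability $e^{-\Omega(\gamma^2L/T^2)}=e^{-\Omega(T)}$. Define
\[
\ell_i=\beta_i+(k-1)m_i+\frac{\gamma L+p\sum_jv_{ij}}{a_i}+\sum_j\xi_jD_{ij}.
\]
These facts, with \eqref{imit} and \eqref{couple}, show that $\P(Y_i>\ell_i+\gamma)$ and $\Q_i(\mathcal E_i^c)$ are negligible, where
\[
\mathcal E_i=\big\{Y_i\ge\ell_i+1+19\gamma\ \text{ and }\ \Lambda_i\le e^{(1-\gamma)L}\big\}.
\]
Let $F_i=f(\ell_i)$, where $f$ is $0$ below $-1-13\gamma$, is $1$ above $-1-12\gamma$, and is linear in between. Put $X_i=(\Lambda_i\mathbf 1_{\mathcal E_i}-1)F_i$. On $\mathcal E_i$, the inequality $F_i>0$ forces $Y_i>0$. Therefore
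\begin{align*}
\#\{i:Y_i\ge-1-11\gamma\}&\le\sum_iF_i+\#\{i:Y_i>\ell_i+\gamma\},\\
\sum_iF_i&\le e^{(1-\gamma)L}\,\#\{i:Y_i>0\}+\Big|\sum_iX_i\Big| .
\end{align*}
By Markov's inequality, it remains to show that $N^{-2}\sum_{i,l}\E_\P X_iX_l$ is negligible.

\emph{Step 3: the tilts hardly affect $F_i$.}
Let $\bar D_{ij}=[D_{ij}]_1$, so that $p\sum_j\bar D_{ij}^2\preceq1$. For $\delta\in\R^N$, define the seminorm
\[
|\delta|_i=\Big|\sum_j\delta_j\bar D_{ij}\Big|+\sum_j|\delta_j|\bar D_{ij}^2 .
\]
Let $\xi'$ have independent Bernoulli$(p+\delta_j)$ coordinates, coupled monotonically with $\xi$. Some coordinate with $|D_{ij}|>1$ changes with probability at most $|\delta|_i$. The mean and variance of $\sum_j(\xi'_j-\xi_j)\bar D_{ij}$ are also at most $|\delta|_i$ in absolute value. Since $f$ is $T$-Lipschitz with values in $[0,1]$,
\begin{equation}\label{lip}
\E|F_i(\xi')-F_i(\xi)|\le3T\sqrt{|\delta|_i}.
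\end{equation}

For $\Q_i$, $\Q_l$ and $\Q_{il}$, the vector $\delta$ is respectively $\Delta_{i\cdot}$, $\Delta_{l\cdot}$ and $\Delta_{i\cdot}+\Delta_{l\cdot}+\delta^{il}$. Here $|\delta^{il}_j|\le pe^{O(T)}|A_{ij}A_{lj}|$, because $|\psi'''|\le\psi''$. Every column satisfies $N^{-1}\sum_l|A_{lj}|\preceq k^{-1/2}$. With \eqref{delta} and Cauchy--Schwarz, this gives, for each $i$,
\[
\frac1N\sum_l\big(|\Delta_{l\cdot}|_i+|\delta^{il}|_i\big)\le\frac{\|\Delta\|\,\|\bar D_{i\cdot}\|}{\sqrt N}+\frac{e^{O(T)}}{\sqrt k}\le\frac{e^{O(T)}\sigma}{\sqrt k}.
\]

The vector $\Delta_{i\cdot}$ is supported on $S_i$, where $\bar D_{ij}=R_{ij}-m_i$ has size $\preceq1/\sigma$. Hence $\sum_j|\Delta_{ij}|\bar D_{ij}^2\le e^{O(T)}/\sigma$. By \eqref{taylor} and $AR^\top=0$, also $|\sum_j\Delta_{ij}R_{ij}|\le e^{O(T)}/\sigma$. Lastly, $N^{-1}\sum_i|m_i\sum_j\Delta_{ij}|\le\|\Delta\|\max_i|m_i|\le e^{O(T)}\sigma/\sqrt k$.

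All these bounds are at most $e^{O(T)}/\sigma$. Apply \eqref{lip} to $F_i$ and to $F_l$, and use Jensen's inequality. For each choice $\Q\in\{\Q_i,\Q_l,\Q_{il}\}$, we obtain that
\begin{equation}\label{insens}
N^{-2}\sum_{i,l}\big|\E_\Q F_iF_l-\E_\P F_iF_l\big|\quad\text{is negligible.}
\end{equation}

\emph{Step 4: the second moment.}
Let $w=\Delta\Delta^\top/(p(1-p))$. Then
\[
\E_\P\Lambda_i\Lambda_l=\prod_j\Big(1+\frac{\Delta_{ij}\Delta_{lj}}{p(1-p)}\Big)\le e^{w_{il}},
\]
and $\Lambda_i\Lambda_l$ is proportional to the density of $\Q_{il}$. If $w_{il}\le1/\sigma$, expanding $X_iX_l$ gives
\[
\E_\P X_iX_l\le\big(\E_{\Q_{il}}-\E_{\Q_i}-\E_{\Q_l}+\E_\P\big)F_iF_l+\Q_i(\mathcal E_i^c)+\Q_l(\mathcal E_l^c)+2/\sigma .
\]
By \eqref{insens}, these pairs contribute a negligible multiple of $N^2$.

By \eqref{delta}, $\|w\|_F^2\le e^{O(T)}\sigma^2N^2/k$. So at most $e^{O(T)}\sigma^4N^2/k$ pairs have $w_{il}>1/\sigma$. For any pair, the definition of $\mathcal E_i$ gives $\E_\P X_iX_l\le e^L+1$. By \eqref{regime}, the remaining pairs contribute at most $e^{O(T)}\sigma^{-2}N^2$.
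\end{proof}

\subsection{End of the Proof}
The event in Lemma~\ref{normal}(c) has probability $e^{-O(L^{1/6})}$, which exceeds the failure probability in Lemma~\ref{flood}. So some $W$ satisfies both conclusions. Together with Lemma~\ref{count}, this gives
\[
(1-O(\gamma))\,\alpha\le(1+O(\gamma))\frac{d}{2kL}+e^{(1-\gamma)L}\,\frac{2k}{N}+\epsilon ,
\]
with $\epsilon$ negligible. The middle term equals $2e^{-\gamma L}$. By \eqref{regime}, the last two terms sum to at most $\gamma\alpha$. Hence $\alpha\le(1+O(\gamma))\,d/(2kL)$. \qed

\section{Proofs of Propositions~\ref{lower}, \ref{gauss} and~\ref{untied}}

If $u$ members of $U$ and $u'$ outsiders score above some threshold, then
\begin{equation}\label{hits}
|\Top(U)\cap U|\ge\min\{u,k-u'\}\ge u-u' .
\end{equation}

\subsection{Proof of Proposition~\ref{lower}}
Let $\gamma=L^{-1/5}$, and call the $n$ items with nonzero vectors \emph{active}. The number $m_U$ of active members of $U$ has mean $m=kn/N\ge(1-5\gamma)\alpha_0k\ge L/2$ and variance at most $m$. So $|m_U-m|\le\gamma m$ with probability at least $1-\gamma$. Fix such a $U$. Then $m_U\le(1-3\gamma)d/(2L)$.

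The score of an active member is $d$ plus a sum of $(m_U-1)d$ independent signs. By Hoeffding's inequality, it exceeds $(1-\gamma)d$ with probability at least $1-e^{-\gamma^2L}$. The score of an active outsider is a sum of $m_Ud$ independent signs. It exceeds the same threshold with probability at most
\[
\exp\big(-(1-\gamma)^2L/(1-3\gamma)\big)\le e^{-(1+\gamma)L}.
\]
Inactive items score $0$. The expected number of outsiders above the threshold is thus at most $me^{-\gamma L}$. By \eqref{hits}, the expected number of retrieved members is at least $(1-O(\gamma))m$. \qed

\subsection{Proof of Proposition~\ref{gauss}}
Let $L=\ln(N/k)$ and $S=\sum_{j\in U}x_j$, and divide all scores by $\|S\|$. The outsiders then have independent standard normal scores. For $i\in U$, the Gaussian vector $x_i-S/k$ is independent of $S$. So the score of $i$ is $\|S\|/k+O_\P(1)=\sqrt{d/k}+O_\P(1)$.

If $d\ge(2+\varepsilon)kL$, a member exceeds $\sqrt{(2+\varepsilon/2)L}$ with probability tending to $1$. In expectation only $o(k)$ outsiders do, and \eqref{hits} applies.

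If $d\le(2-\varepsilon)kL$, a member stays below $\sqrt{(2-\varepsilon/2)L}$ with probability tending to $1$. The number of outsiders above this level is binomial with mean $ke^{(\varepsilon/4-o(1))L}$. It exceeds $k$ with probability tending to $1$. \qed

\subsection{Proof of Proposition~\ref{untied}}
Split the items as evenly as possible into $q=\lfloor d/3\rfloor$ groups, and reserve three coordinates for each group. Within a group we use the moment curve, as in~\cite{wang}. In the coordinates of its group, give item $i$ the vectors $x_i=(1,i,i^2)$ and $y_i=(1-2i^2,4i,-2)$. Then $\langle y_i,x_j\rangle$ equals $1-2(i-j)^2$ within a group and $0$ across groups. Every outsider has a nonpositive score. A member that is alone in its group has a positive score and is therefore retrieved. A given member shares its group with another member with probability at most $(k-1)/q$. \qed

\end{document}
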